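# Optimal Estimation of the Proportion of Null Hypotheses Under Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive multiple testing needs an estimate of the proportion $\pi_0$ of true null hypotheses, and the usual estimators deteriorate under correlation. We determine how well $\pi_0$ can be estimated when independent effects are observed in correlated Gaussian noise. For a class of stationary noises containing all ARMA and $m$-dependent sequences, the minimax rate is governed by the error of interpolating one noise variable from its $\log n$ nearest neighbours. A spectral zero of order $\gamma>1$ raises the rate of the independent case to the power $\gamma$, and band-limited noise can make the rate $n^{-1/2}$. For every stationary noise we find the exact limit of the risk relative to independence. Among all correlation matrices, independence is asymptotically the worst. Under mild decay of the correlations, one estimator attains the logarithmic rates and the exact constant without knowing the correlations or the smoothness.

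## 1 Introduction

For independent tests, the procedure of Benjamini and Hochberg (1995) spends only a fraction $\pi_0$ of its nominal false discovery rate, so an estimate of $\pi_0$ can be turned into power. Benjamini and Hochberg (2000) obtained one from the plot of Schweder and Spjøtvoll (1982), and Storey (2002) obtained another by counting large p-values. Genovese and Wasserman (2004) showed that without structure on the alternative only a bound on $\pi_0$ is identifiable. Patra and Sen (2016) estimated that bound consistently. For normal means, $\pi_0$ itself is identifiable, and Jin (2008) estimated it by Fourier methods. Cai and Jin (2010) found the minimax rate under independence. For non-sparse effects of smoothness $\beta$, it is $(\log n)^{-\beta/2}$.

For dependent statistics, Jin and Cai (2007) and Chen (2014) proved that Fourier estimators remain consistent when the dependence is weak. Jeng (2023) gave lower bound estimators of $1-\pi_0$ for a general covariance. Sun and Stephens (2018) and Han and Zhang (2026) studied empirical Bayes methods with correlated noise. Das (2024) examined the Benjamini–Hochberg, Storey and Patra–Sen estimators under autoregressive, moving average and block dependence. He reported large distortions even for short moving averages, and asked for an estimator that stays reliable. To our knowledge, it has not been settled whether dependence makes the problem itself harder, or what the optimal accuracy is.

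We answer both questions in the Gaussian two-groups model. Known dependence never increases the minimax risk asymptotically, and it can change its order. For the equally weighted moving average considered by Das (2024), the optimal rate is the square of the Cai–Jin rate.

The closest precedent is Hall and Jin (2010). They showed that correlation helps in detecting very sparse signals, and the interpolation error of the noise enters their detection boundary. Kotekal and Gao (2023) found related gains in estimating a sparse vector. In the setting of Hall and Jin, the neighbours of a signal are null with high probability. Here a fixed fraction of the neighbours carry effects of unknown law. Their contribution must be cancelled, and it limits how many neighbours are useful.

Several of our tools are borrowed. The cancellation uses ratios of joint characteristic functions, in the spirit of Kotlarski (1967). Removing leading principal components follows Fan, Han and Gu (2012). Our lower bound matches low frequencies, as do Cai and Jin (2010) and Butucea and Tsybakov (2008), and uses ridge leverage scores as in Alaoui and Mahoney (2015).

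## 2 The model and the minimax risk

We observe
$$X_i=\theta_i+\xi_i,\qquad i=1,\dots,n,$$
where $\xi\sim N(0,\Sigma)$ and $\Sigma$ is a correlation matrix, possibly singular. The $i$-th null hypothesis is $\theta_i=0$. The effects are independent of $\xi$ and i.i.d. with law
$$G=\pi_0\delta_0+\pi_1H,\qquad \pi_1=1-\pi_0 .$$
Write $\psi_G(t)=\int e^{\mathrm ity}G(dy)$. Fix $\bar\pi\in(0,1/2)$, $\beta>1$, $M>0$ and $A>(\beta/(eM))^{\beta/2}$. Much as in Cai and Jin (2010), let $\mathcal G$ be the class of $G$ with
$$\pi_1\le\bar\pi,\qquad |\psi_H(t)|\le A|t|^{-\beta}\ \ (t\ne0),\qquad \int y^2H(dy)\le M .$$
The condition on $A$ says that some centred normal $H$ meets both constraints strictly. On $\mathcal G$, the law $H$ has a uniformly bounded density. With $\kappa=1-2\bar\pi$,
$$|\psi_G(t)|\ge\kappa,\qquad \big||\psi_G(t)|-\pi_0\big|\le\bar\pi A|t|^{-\beta}.\tag{1}$$
The minimax risk is
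$$R_n=R_n(\Sigma)=\inf_{\hat\pi_0}\ \sup_{G\in\mathcal G}E|\hat\pi_0-\pi_0|,$$
where the estimator may use $\Sigma$. Unknown $\Sigma$ is treated in Section 6.

We call the noise stationary if it is a segment of one fixed stationary Gaussian sequence. Its correlations are then $\rho(h)=\int_{-\pi}^{\pi}e^{\mathrm ih\omega}F(d\omega)$. Let $f/2\pi$ be the density of the absolutely continuous part of $F$, so that $f=1$ under independence. Put
$$\sigma_L^2=\operatorname{Var}(\xi_0\mid \xi_j,\ 0<|j|\le L),\qquad \sigma^2=\lim_{L\to\infty}\sigma_L^2=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{f(\omega)}\Big)^{-1}.$$
The last equality is the formula of Kolmogorov (1941), with $1/\infty=0$.

Positive constants $c,C$ may depend on $\mathcal G$, on fixed auxiliary parameters and, in statements about stationary noise, on $F$. They never depend on $n$ or $G$. We write $\asymp$ for equality up to such constants and $\preceq$ for the positive semidefinite order. We use the Gaussian Poincaré inequality: if $\zeta\sim N(0,\Gamma)$ and $g$ is smooth and Lipschitz, then $\operatorname{Var}g(\zeta)\le\|\Gamma\|\,E\|\nabla g(\zeta)\|^2$.

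## 3 Behaviour of the minimax risk under dependence

**Theorem 3.1.** *Suppose that the noise is stationary, $F$ is absolutely continuous, and*
$$f(\omega)\asymp\prod_{k=1}^{k_0}|e^{\mathrm i\omega}-e^{\mathrm i\omega_k}|^{\gamma_k}$$
*for distinct points $\omega_k$ of the circle and exponents $\gamma_k>-1$. Let $\gamma=\max_k\gamma_k$. Then*
$$R_n\asymp\Big(\frac{\sigma^2_{\lfloor\log n\rfloor}}{\log n}\Big)^{\beta/2}\asymp
\begin{cases}(\log n)^{-\beta/2},&\gamma<1,\\ (\log n\,\log\log n)^{-\beta/2},&\gamma=1,\\ (\log n)^{-\gamma\beta/2},&\gamma>1.\end{cases}$$

The assumption holds for every stationary ARMA, fractional ARIMA or $m$-dependent Gaussian sequence. The next theorem gives exact constants. It needs no mixing or ergodicity.

**Theorem 3.2.**

*(a) For every stationary noise,* $\ \lim_{n\to\infty}(\log n)^{\beta/2}R_n=\bar\pi A\,\sigma^{\beta}$.

*(b) With the supremum over all $n\times n$ correlation matrices,*
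$$\sup_\Sigma R_n(\Sigma)\sim R_n(I)\sim\bar\pi A(\log n)^{-\beta/2}.$$

Since $\sigma=1$ only under independence, every stationary dependence is a strict asymptotic gain. The Cai–Jin rate is optimal exactly when $1/f$ is integrable. Polynomial rates require noise that can be predicted without error from its infinite past.

**Theorem 3.3.** *Let the noise be stationary.*

*(a) If $\log f$ is integrable, then $n^aR_n\to\infty$ for every $a>0$.*

*(b) If $F$ gives no mass to some open arc, then $R_n\le Cn^{-c}$.*

*(c) Suppose that $F$ is supported on $[-\nu\pi,\nu\pi]$ with $\nu<1-\bar\pi$. Then the number $n_0$ of true nulls has an estimator with $\sup_{\mathcal G}E|\hat n_0-n_0|\le C\log n$, and $R_n\asymp n^{-1/2}$.*

Table 1 applies these results to noises of unit variance. Its first four rows are noise models from Das (2024).

**Table 1.** Minimax risk, with $r_n=\bar\pi A(\log n)^{-\beta/2}$.

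| Noise | $R_n$ |
|---|---|
| AR(1) with coefficient $a$ | $\sim\{(1-a^2)/(1+a^2)\}^{\beta/2}\,r_n$ |
| Moving average with weights proportional to $(2,1)$ | $\sim(3/5)^{\beta/2}\,r_n$ |
| Equally weighted $m$-dependent moving average, $m\ge1$ | $\asymp(\log n)^{-\beta}$ |
| Equicorrelated blocks of any sizes | $\le(1+o(1))\,r_n$ |
| $d$-th differences of white noise, $d\ge1$ | $\asymp(\log n)^{-d\beta}$ |

The lag $\log n$ has a simple interpretation. Inside a run of true nulls the noise is observed directly, and the longest runs have length of order $\log n$. These rare stretches decide the rate, much as they produce Lifshitz tails for random Schrödinger operators (Kirsch, 2008). Our estimator exploits them without locating them.

## 4 An estimator for known correlation

Fix $L\ge0$, and put $\ell=2L+1$ and $N=\lfloor n/\ell\rfloor$. Cut $1,\dots,N\ell$ into consecutive blocks of length $\ell$, with centres $c_1,\dots,c_N$. For a real vector $a=(a_j)_{|j|\le L}$, define
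$$Z_i(a)=\sum_{|j|\le L}a_jX_{c_i+j},\qquad \Phi(a)=\prod_{|j|\le L}|\psi_G(a_j)|\ge\kappa^{\ell}.$$
The effect parts of the $Z_i(a)$ are i.i.d., and $\Phi(a)$ is the modulus of their characteristic function at $1$.

Let $b$ have a coordinate equal to $1$, and let $e$ be the unit vector of that coordinate. The vectors $kb$ and $kb-e$ differ only there. Hence, for every integer $T\ge1$,
$$|\psi_G(T)|=\prod_{k=1}^{T}\frac{\Phi(kb)}{\Phi(kb-e)}.\tag{2}$$
The effects of the neighbours cancel exactly in (2), so $b$ is free to suppress the noise. Each factor is estimated by the following lemma, which is proved in the appendix.

**Lemma 4.1.** *Let $Z=\vartheta+\zeta\in\mathbb R^N$. Suppose that the $\vartheta_i$ are i.i.d. with variance at most $V$, and that $\zeta\sim N(0,\Gamma)$ is independent of them. Suppose that $\max_i\Gamma_{ii}\le q$, where $1\le q\le\log N$. There is a statistic $W\ge0$, computed from $Z,\Gamma$ and $q$, such that*
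$$E\Big|W-|Ee^{\mathrm i\vartheta_1}|\Big|\le Cq\sqrt{1+V}\,(e^q/N)^{1/4}$$
*with an absolute constant $C$.*

The estimator is constructed in three steps.

- Choose $b$ with $\max_j|b_j|=1$ and one coordinate equal to $1$. Let $s^2$ bound the noise variance of every $Z_i(b)$. Choose an integer $T\ge1$ with $q:=(Ts+1)^2\le\log N$.
- For each of the $2T$ vectors $a$ in (2), apply Lemma 4.1 to $(Z_i(a))_{i\le N}$, and call the result $W(a)$.
- Let $\hat\pi_0$ be the right side of (2) with $W$ in place of $\Phi$, truncated at $1$. If a denominator vanishes, set $\hat\pi_0=1$.

**Theorem 4.2.** *For every $\Sigma$, with $C$ depending only on $\mathcal G$,*
$$\sup_{\mathcal G}E|\hat\pi_0-\pi_0|\le\bar\pi AT^{-\beta}+CT^2q\sqrt\ell\,\kappa^{-\ell}(e^q/N)^{1/4}.\tag{3}$$

**Proof.** For each $a$ in (2), the noise variance of $Z_i(a)$ is at most $q$, and the effect variance is at most $MT^2\ell$. So $\varepsilon(a)=W(a)/\Phi(a)-1$ satisfies
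$$E|\varepsilon(a)|\le CTq\sqrt\ell\,\kappa^{-\ell}(e^q/N)^{1/4}.$$
Next, $\big|\hat\pi_0-|\psi_G(T)|\big|\le4\sum_a|\varepsilon(a)|$. This is trivial if the sum exceeds $1/4$, and otherwise follows by taking logarithms in (2). Now apply (1). ∎

### 4.1 Proof of the upper bounds in Theorems 3.1, 3.2 and 3.3(b)

Fix $\eta\in(0,1)$. For Theorem 3.2(b), take $L=0$, $s=1$ and $T=\lfloor(1-\eta)\sqrt{\log n}\rfloor$. The last term of (3) is $O(n^{-c})$ uniformly in $\Sigma$. Letting $\eta\to0$ gives the upper bound.

For stationary noise, take the coefficients of the interpolation residual that defines $\sigma_L$, and divide by the coefficient of largest modulus. That modulus is at least $1$, so any $s\ge\sigma_L$ is allowed.

For Theorem 3.2(a), fix $L$ and $s>\sigma_L$, and take
$$T=\lfloor(1-\eta)\sqrt{\log n}/s\rfloor .\tag{4}$$
The last term of (3) is again $O(n^{-c})$. Let $\eta\to0$, $s\downarrow\sigma_L$ and $L\to\infty$.

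Now take $L=\lfloor c_*\log n\rfloor$, with $c_*\in(0,1]$ so small that $\kappa^{-\ell}\le Cn^{1/32}$. Take
$$T=\big\lfloor\min\{\sqrt{\log n}/(2\sigma_L),\ n^{1/32}\}\big\rfloor .$$
Then $(e^q/N)^{1/4}\le n^{-3/16+o(1)}$. So for every stationary noise,
$$R_n\le C\Big(\frac{\sigma^2_{\lfloor c_*\log n\rfloor}}{\log n}\Big)^{\beta/2}+Cn^{-1/32}.\tag{5}$$

It remains to bound $\sigma_L$. Let $P(x)=\sum_{|j|\le L}p_je^{\mathrm ijx}$ have real coefficients and $p_0=1$. For any $\omega_*$, the real part of $\sum_jp_je^{-\mathrm ij\omega_*}\xi_j$ gives $\xi_0$ the coefficient $1$. Therefore
$$\sigma_L^2\le\operatorname{Var}\Big(\sum_jp_j\cos(j\omega_*)\,\xi_j\Big)\le\int|P(\omega-\omega_*)|^2F(d\omega).\tag{6}$$

**Case 1: $\gamma>1$.** Let $\omega_*$ be a zero of order $\gamma$. Take $p_j=\chi(j/L)$, where $\chi$ is smooth, is supported in $[-1,1]$, and has $\chi(0)=1$. Call this polynomial $P_L$. Summation by parts gives $|P_L(x)|\le C_rL(1+L|x|)^{-r}$ for $|x|\le\pi$ and every $r$. With $r>\gamma+1$, the right side of (6) is at most
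$$C\int_{-\pi}^{\pi}L^2(1+L|x|)^{-2r}|x|^\gamma dx+CL^{2-2r}\le CL^{1-\gamma}.$$

**Case 2: $\gamma=1$.** With $\omega_*$ as before, take $P=m^{-1}\sum_{k=1}^mP_{2^k}$, where $m=\lfloor\log_2L\rfloor$. Then $|P(x)|\le Cm^{-1}\min(L,1/|x|)$. The right side of (6) is at most $Cm^{-2}\log L\le C/\log L$.

**Case 3: $F$ vanishes on $(\omega_*-x_0,\omega_*+x_0)$, with $0<x_0<\pi$.** Take $P(x)=4^L\binom{2L}{L}^{-1}\cos^{2L}(x/2)$. Then $\sigma_L\le(2L+1)\cos^{2L}(x_0/2)$.

By (5), Cases 1 and 2 give the explicit upper bounds of Theorem 3.1 for $\gamma\ge1$. Case 3 gives Theorem 3.3(b). ∎

### 4.2 Proof of Theorem 3.3(c)

The condition $\nu<1-\bar\pi$ says that the true nulls sample the noise above the density of Landau (1967). The same dimension count underlies the compression threshold of Wu and Verdú (2010).

Choose an integer $m$ with $\nu':=(1-1/m)(1-\bar\pi)>\nu$. For $S\subseteq\{1,\dots,n\}$ and $i\in S$, put $S(i)=\{j\in S:j\not\equiv i\bmod m\}$. Fix a best linear predictor $\sum_{j\in S(i)}d_j\xi_j$ of $\xi_i$. Say that $i$ *fails in* $S$ if
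$$\Big|X_i-\sum_{j\in S(i)}d_jX_j\Big|>n^{-8m}.$$
Define
$$\hat n_0=\max_S\big\{|S|-2\,\#\{i\in S: i\text{ fails in }S\}\big\}\in[0,n].$$
Let $S_0$ be the set of true nulls.

*Overestimation.* Suppose that $S$ scores more than $n_0$, and let $k=|S\setminus S_0|$. Then $|S_0\setminus S|<k$, and fewer than $k/2$ indices fail. So some set $S'\subseteq S\setminus S_0$ of size at least $k/(2m)$ lies in one residue class and contains no failure.

Fix such $S$ and $S'$. Condition on $S_0$, on $\xi$ and on the effects outside that class. The residuals indexed by $S'$ are then independent, with bounded densities. The probability that none fails is at most $(Cn^{-8m})^{k/(2m)}\le(Cn^{-4})^k$. There are at most $(4n^2)^k$ pairs $(S,S')$. Summing over $k\ge1$ gives $P(\hat n_0>n_0)=O(n^{-2})$.

*Underestimation.* Let $L=\lceil C_1\log n\rceil$, and consider $i\in S_0$ with $L<i\le n-L$. Given $S_0$, its residual in $S_0$ is centred normal. Let $s^2$ be its variance, which we may assume positive. Put
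$$g(z)=\int e^{\mathrm iz\omega}\Big(1-\sum_{j\in S_0(i)}d_je^{-\mathrm i(j-i)\omega}\Big)F(d\omega).$$
This function is entire, and $g(h)$ is the covariance of $\xi_{i+h}$ with the residual. Thus $g(0)=s^2$, and $g(j-i)=0$ for $j\in S_0(i)$. By Cauchy–Schwarz, $|g(z)|\le s\,e^{\nu\pi|\operatorname{Im}z|}$. Jensen's formula on the disc of radius $L$ gives
$$\log s\le2\nu L-\sum_{j\in S_0(i),\ |j-i|\le L}\log\frac{L}{|j-i|}.$$
The sum is a weighted sum of independent indicators, with mean at least $(2\nu'+o(1))L$. Its squared weights add up to at most $4L$. By Hoeffding's inequality, $s\le e^{-(\nu'-\nu)L}$ with probability at least $1-e^{-cL}$.

For large $C_1$, the index $i$ therefore fails with probability at most $2/n$. Taking $S=S_0$ gives $E(n_0-\hat n_0)^+\le4L+4$.

Hence $E|\hat n_0-n_0|\le C\log n$, and $\hat n_0/n$ has risk $O(n^{-1/2})$. No better order is possible, since for fixed $H$ the data can be simulated from the $n$ Bernoulli labels. ∎

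## 5 Optimality of the estimator

For the lower bounds, we give the effects a small normal component and reveal every effect not drawn from it. What remains is a Gaussian problem with a random covariance.

Fix $w\ge M$. Choose $w_0\in(0,M)$ with $A_0:=(\beta/(ew_0))^{\beta/2}<A$. Choose $\lambda\in(0,1)$ with $(1-\lambda)w_0+\lambda w<M$, and put $\epsilon=\lambda\bar\pi/2$.

Let $B$ contain each index independently with probability $\epsilon$, and let $I_B$ be the diagonal projection on $B$. Let $U\sim N(0,wI)$, with $B,U,\xi$ independent. For $i\in B$, put
$$v_i=\operatorname{Var}(U_i\mid B,Y),\qquad Y=\xi+I_BU .$$
This conditional variance depends only on $B$.

**Theorem 5.1.** *For any sequence of correlation matrices, suppose that the numbers $v=v(n)\in(0,1]$ satisfy $E\,\#\{i\in B:v_i<v\}\to0$. Put $T^2=v^{-1}\log(n/v^2)$. Then $\liminf_n T^\beta R_n\ge\bar\pi A$.*

The proof is in the appendix. For stationary noise, the hypothesis can be checked through
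$$J(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1+\tau^2f(\omega)} .$$

**Theorem 5.2.** *There are $c_0,c_1>0$, depending only on $\mathcal G$, with the following property. If $0<\tau_n\le n$ and $J(\tau_n)\le c_0/\log n$ for all large $n$, then $R_n\ge c_1\tau_n^{-\beta}$ for all large $n$.*

### 5.1 Proof of Theorem 5.2

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite $n\times n$ matrices have norms at most $R$, and that their sum has mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-ne^{-1/(8R)}$.

Take $w=M$, $c_0=\epsilon/24$, $r=c_0/\log n$ and $\tau=\tau_n$. Jensen's inequality gives $J(\tau)\ge1/(1+\tau^2)$, so $r\tau^2\ge1/2$. Let $S=I+\tau^2\Sigma$. For $a\in\mathbb R^n$, Cauchy–Schwarz gives
$$a_i^2\le J(\tau)\cdot\frac1{2\pi}\int\Big|\sum_ja_je^{\mathrm ij\omega}\Big|^2(1+\tau^2f(\omega))\,d\omega\le r\,a^{\top}Sa .$$
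That is, $e_ie_i^\top\preceq rS$ for every coordinate vector $e_i$.

The matrix $\tau^2\Sigma+\epsilon^{-1}I_B$ has mean $S$. Conjugate it by $S^{-1/2}$, and split its deterministic part into many equal pieces. All summands then have norm at most $r/\epsilon=1/(24\log n)$. So $\tau^2\Sigma+\epsilon^{-1}I_B\succeq S/2$ with probability at least $1-n^{-2}$.

For large $n$ we have $w\tau^2\ge1/\epsilon$. On the event above, for every $i$,
$$\tau^2(\Sigma+wI_{B\setminus\{i\}})\succeq\Big(\frac12-\frac r\epsilon\Big)S\succeq\frac{e_ie_i^\top}{4r}.$$
For $i\in B$, the matrix $\Sigma+wI_{B\setminus\{i\}}$ is the covariance of $Y-U_ie_i$. So $Y$ can be generated by adding independent noise to $(U_i+\zeta)e_i$, where $\zeta\sim N(0,1/(4r\tau^2))$ is independent of $U_i$. Hence
$$1/v_i\le1/w+4r\tau^2\le(2/w+4)\,r\tau^2=:1/v .$$
The expected number of exceptions is at most $1/n$. Also $2\le1/v\le n^2$ for large $n$, so $v^{-1}\log(n/v^2)\le C\tau^2$. Theorem 5.1 completes the proof. ∎

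### 5.2 Proof of the lower bounds in Theorems 3.1, 3.2 and 3.3(a)

For Theorem 3.2(a) we may assume $\sigma>0$. Conditioning also on all $(\xi_j,U_j)$ with $j\ne i$ shows that $v_i\ge w\sigma^2/(w+\sigma^2)$. Apply Theorem 5.1 with this constant $v$, and let $w\to\infty$. The case $\sigma=1$ gives the lower bound in part (b).

In Theorem 3.1, $\gamma<1$ implies $\sigma>0$, so Theorem 3.2(a) applies. For $\gamma\ge1$,
$$J(\tau)\le C\int_0^1\frac{dx}{1+\tau^2x^\gamma}.$$
This is $O(\tau^{-2/\gamma})$ if $\gamma>1$, and $O(\tau^{-2}\log\tau)$ if $\gamma=1$. Apply Theorem 5.2 with $\tau_n$ a large multiple of $(\log n)^{\gamma/2}$ or of $(\log n\log\log n)^{1/2}$, respectively. This proves the explicit rates.

Comparing these lower bounds with (5) shows that the bounds on $\sigma_L^2$ in Cases 1 and 2 are of exact order. This gives the first expression in Theorem 3.1.

Finally, if $\log f$ is integrable, then
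$$J(\tau)\le\frac1\tau+\frac1{2\pi\log\tau}\int_{\{f<1/\tau\}}|\log f|=o\Big(\frac1{\log\tau}\Big).$$
So Theorem 5.2 applies with $\tau_n=n^a$ for every $a\in(0,1)$. This proves Theorem 3.3(a). ∎

## 6 An estimator for unknown correlation

Independent effects leave the autocovariances at nonzero lags unchanged, so the filter $b$ can be learned from the data. We raise the frequency until an empirical characteristic function approaches its noise level, as Jin and Cai (2007) do for the marginal one.

Put $D=\lceil\exp\{(\log n)^{1/3}\}\rceil$ and $u=\exp\{(\log n)^{2/3}\}$. Let $e$ be the unit vector at lag $0$.

- Set $\hat\rho(0)=1$. For $1\le h\le2\log n$, set $\hat\rho(\pm h)=(n-h)^{-1}\sum_{i\le n-h}X_iX_{i+h}-\bar X^2$. Let $\hat Q(a)=\sum_{j,k}a_ja_k\hat\rho(j-k)$.
- For each $0\le L\le\log n$, minimise $\hat Q(b)+\|b\|^2/D$ over $b=(b_j)_{|j|\le L}$ with $b_0=1$. If this form is not positive definite, take $b=e$.
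- Replace each $b_j$ by $\lfloor Db_j+U_*\rfloor/D$, using a single independent $U_*\sim\mathrm{Unif}(0,1)$. Call the result $\tilde b^L$.
- Let $\hat\phi(a)=|N^{-1}\sum_ie^{\mathrm iZ_i(a)}|$. Call a pair of integers $(L,T)$ with $0\le T\le D$ *admissible* if $\hat\phi(a)\ge u/\sqrt n$ for every $a$ occurring in (2) with $b=\tilde b^L$.
- Take an admissible pair with the largest $T$. Let $\tilde\pi_0$ be the right side of (2) with $\hat\phi(a)e^{\hat Q(a)/2}$ in place of $\Phi(a)$, truncated at $1$.

The estimator uses none of $\Sigma,\bar\pi,\beta,A,M$. Averaging over $U_*$ gives a nonrandomised version with no larger risk.

**Theorem 6.1.** *Let the noise be stationary, with $\sum_h|\rho(h)|^p<\infty$ for some finite $p$. Then*
$$\lim_{n\to\infty}(\log n)^{\beta/2}\sup_{\mathcal G}E|\tilde\pi_0-\pi_0|=\bar\pi A\sigma^\beta .$$
*Under the assumptions of Theorem 3.1, the summability condition holds and $\sup_{\mathcal G}E|\tilde\pi_0-\pi_0|\asymp R_n$.*

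The proof is in the appendix. Any polynomial decay of the correlations suffices, so long memory is allowed.

## 7 Remarks

In the Gaussian two-groups model, dependence need not cost any asymptotic accuracy in estimating $\pi_0$. The estimators examined by Das (2024) use only the empirical distribution of the p-values. The gains found here come from the joint law of neighbouring statistics. They also rely on the null hypotheses themselves, since the atom at zero keeps every factor in (2) away from zero.

We have assumed joint normality, i.i.d. effects and a majority of true nulls. The results are asymptotic, and the thresholds in Section 6 were chosen for the proof rather than for small samples. The estimator in Section 4.2 requires an exhaustive search. We have not determined the exponent in Theorem 3.3(b), or the rate for spectral zeros of infinite order.

## 8 Appendix

### 8.1 Proof of Lemma 4.1

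Let $k=\lceil\sqrt{Ne^q}\rceil\le N$. Let $\Pi$ be the orthogonal projection on the span of $\mathbf 1$ and the leading $k-1$ eigenvectors of $\Gamma$. Then $\Gamma'=(I-\Pi)\Gamma(I-\Pi)$ satisfies $\|\Gamma'\|\le Nq/k$ and $\operatorname{tr}\Gamma'\le Nq$. So $\mathcal I=\{i:\Gamma'_{ii}\le q+1\}$ has at least $N/(q+1)$ elements. Define $W=|W_0|$, where
$$W_0=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\exp\big\{\mathrm i((I-\Pi)Z)_i+\Gamma'_{ii}/2\big\}.$$
By the Poincaré inequality,
$$\operatorname{Var}(W_0\mid\vartheta)\le\|\Gamma'\|e^{q+1}/|\mathcal I|\le Cq^2e^q/k .$$
Put $\vartheta'=\vartheta-E\vartheta$. Since $\Pi\mathbf 1=\mathbf 1$,
$$E(W_0\mid\vartheta)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\exp\{\mathrm i\vartheta'_i-\mathrm i(\Pi\vartheta')_i\}.$$
We have $E\|\Pi\vartheta'\|^2\le Vk$. So deleting $\Pi\vartheta'$ changes this average by at most $(Vk/|\mathcal I|)^{1/2}$ in mean. The remaining i.i.d. average is within $|\mathcal I|^{-1/2}$ in mean of $Ee^{\mathrm i\vartheta_1'}$, whose modulus is $|Ee^{\mathrm i\vartheta_1}|$. Each of the three errors is at most $Cq\sqrt{1+V}(e^q/N)^{1/4}$. ∎

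### 8.2 Proof of Theorem 5.1

Note that $T\to\infty$. Fix $\eta\in(0,1)$ and put $\alpha=(1-\eta)\bar\pi AT^{-\beta}$. Since $\beta>1$, we have $\alpha T\to0$. Let $\varphi_w$ be the $N(0,w)$ density.

**Step 1: a segment in $\mathcal G$.** Let $Z\sim N(0,1/w)$ and $c_T=P(|Z|>T)$. Define
$$K(y)=\Big(\sqrt{2\pi w}\,\frac{\sin Ty}{\pi y}+c_T\Big)\varphi_w(y).$$
Then $|K|\le CT\varphi_w$, and
$$\psi_K(t)=P(|t+Z|\le T)+c_Te^{-wt^2/2}.$$
Thus $0\le\psi_K\le\psi_K(0)=1$. For $|t|\ge T$ we have $\psi_K(t)\le2e^{-w(|t|-T)^2/2}$. It follows that $\sup_t(|t|/T)^\beta\psi_K(t)\le1+o(1)$.

Let $H_0=(1-\lambda)N(0,w_0)+\lambda N(0,w)$ and $\Delta=\alpha(\delta_0-K)$, where $K$ is viewed as a signed measure. Put
$$G_s=(1-\bar\pi+\alpha)\delta_0+(\bar\pi-\alpha)H_0+s\Delta,\qquad-1\le s\le1 .$$
For large $n$, each $G_s$ is a probability measure with $G_s\ge\epsilon N(0,w)$, because $\alpha T\to0$. Its non-null proportion is $\bar\pi-(1+s)\alpha\le\bar\pi$. Its non-null law $H^{(s)}$ has second moment below $M$, and
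$$|t|^\beta|\psi_{H^{(s)}}(t)|\le(1+o(1))\Big\{|t|^\beta e^{-w_0t^2/2}+(1-\eta)A(|t|/T)^\beta\psi_K(t)\Big\}.$$
For $|t|\le\sqrt T$, the expression in braces is at most $A_0+o(1)$. For $|t|>\sqrt T$, it is at most $(1-\eta)A+o(1)$. So all $G_s$ lie in $\mathcal G$ for large $n$.

**Step 2: the derivative along the segment.** Let $P_s$ be the law of $X$ under $G_s$, and let $\mathcal E$ be a Borel set. Write $G_s=\epsilon N(0,w)+(1-\epsilon)G_s'$. Realise $\theta_j$ as $U_j$ for $j\in B$, and as an independent $V_j\sim G_s'$ otherwise.

Differentiate the product measure $G_s^{\otimes n}$. The event $\{i\in B\}$ has probability $\epsilon$ and is independent of $\xi$ and of the other effects. Therefore
$$\frac{d}{ds}P_s(\mathcal E)=\frac1\epsilon E\sum_{i\in B}d_i,\qquad d_i=\int P(X\in\mathcal E\mid B,V,U_i=y)\,\Delta(dy).\tag{7}$$
Here conditioning on $U_i=y$ means substituting $y$ for $U_i$. We always have $|d_i|\le C\alpha T$. So the indices with $v_i<v$ contribute $o(1)$ to (7).

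**Step 3: the other indices.** Condition on $B$ and $V$, so that $X$ is a fixed translate of $Y$. Let $i\in B$ have $v_i\ge v$. Given $Y$, the variable $U_i$ is $N(\mu_i,v_i)$, where $\mu_i=E(U_i\mid Y)$.

By Bayes' formula, the law of $Y$ given $U_i=y$ has density $\varphi_{v_i}(y-\mu_i)/\varphi_w(y)$ with respect to the law of $Y$. This holds for every $y$, since both sides are weakly continuous in $y$. Hence $d_i=E[\mathbf 1_{\mathcal E}(X)g_i(\mu_i)\mid B,V]$, where
$$g_i(x)=\int\frac{\varphi_{v_i}(y-x)}{\varphi_w(y)}\Delta(dy)=\alpha\Big\{\sqrt{\frac{2w}{\pi}}\int_T^\infty e^{-v_it^2/2}\cos(tx)\,dt-c_T\Big\}.$$
Taking $\mathcal E=\mathbb R^n$ shows that $g_i(\mu_i)$ has mean $\Delta(\mathbb R)=0$. By the choice of $T$,
$$|g_i'|\le\alpha\sqrt w\,v_i^{-1}e^{-v_iT^2/2}\le\alpha\sqrt w\,v^{-1}e^{-vT^2/2}=\alpha\sqrt{w/n}.$$
The vector $(\mu_i)$ is Gaussian with covariance $\preceq wI$. By the Poincaré inequality, the sum of $g_i(\mu_i)$ over these indices has variance at most $\alpha^2w^2$. They therefore contribute at most $\alpha w/\epsilon=o(1)$ to (7).

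Both bounds are uniform in $s$ and $\mathcal E$. So the total variation distance between $P_{-1}$ and $P_1$ tends to zero. Their null proportions differ by $2\alpha$, and Le Cam's two-point bound gives $R_n\ge\alpha(1-o(1))$. Let $\eta\to0$. ∎

### 8.3 Proof of Theorem 6.1

Under the assumptions of Theorem 3.1, $f\in L^{1+\delta}$ for some $\delta>0$. The Hausdorff–Young inequality then gives the summability condition. We may assume $p\ge2$, and only the upper bounds need proof.

Call a quantity *negligible* if it is smaller than every power of $1/\log n$, uniformly on $\mathcal G$. Let $Q(a)=\sum_{j,k}a_ja_k\rho(j-k)$.

**Step 1: the filters.** Hölder's inequality gives $\sum_{|k|\le2n}|\rho(k)|\le Cn^{1-1/p}$. Put $\theta_i'=\theta_i-E\theta_i$. For $h\ge1$, each of the sequences $\theta_i'\theta_{i+h}'$, $\theta_i'\xi_{i+h}$ and $\xi_i\theta'_{i+h}$ is uncorrelated, with bounded variance. The sequence $\xi_i\xi_{i+h}$ has covariance $\rho(k)^2+\rho(k+h)\rho(k-h)$ at lag $k$. Also $\operatorname{Var}\bar X\le Cn^{-1/p}$. Hence $E|\hat\rho(h)-\rho(h)|\le Cn^{-1/(2p)}$. Outside an event of negligible probability,
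$$\max_{h\le2\log n}|\hat\rho(h)-\rho(h)|\le n^{-c}.\tag{8}$$

Let $b^L$ minimise $Q(b)+\|b\|^2/D$ subject to $b_0=1$. Comparison with $b=e$ gives $\|b^L\|^2\le D+1$. Moreover $b^L=\Omega e/\Omega_{00}$, where $\Omega$ is the inverse matrix of this quadratic form, $\|\Omega\|\le D$ and $\Omega_{00}\ge1/2$. Since $D=n^{o(1)}$, (8) places the empirical minimiser within $n^{-c/2}$ of $b^L$ for large $n$.

For real $x,y$, we have $P(\lfloor x+U_*\rfloor\ne\lfloor y+U_*\rfloor)\le|x-y|$. So outside an event of negligible probability, every $\tilde b^L$ equals the rounded version $\bar b^L$ of $b^L$.

Given $U_*$, the vectors $k\bar b^L$ and $k\bar b^L-e$, for $1\le k\le D$ and $L\le\log n$, form a nonrandom list $\mathcal A$. For large $n$ it has at most $D^2$ members, each with $\|a\|_1\le D^2$.

**Step 2: the characteristic functions.** For $a\in\mathcal A$, put
$$\phi(a)=|Ee^{\mathrm iZ_1(a)}|=\Phi(a)e^{-Q(a)/2}.$$
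Let $\Gamma_h$ be the covariance of the noise parts of $Z_i(a)$ and $Z_{i+h}(a)$. Minkowski's inequality gives $\|(\Gamma_h)\|_p\le CD^4$. In particular, at most $CD^{4p}$ lags have $|\Gamma_h|>1$.

For $h\ne0$, the covariance of $e^{\mathrm iZ_i(a)}$ and $e^{\mathrm iZ_{i+h}(a)}$ equals $\phi(a)^2(e^{\Gamma_h}-1)$. Bound its modulus by $1$ at those lags, and by $2\phi(a)^2|\Gamma_h|$ at the others. This gives
$$E(\hat\phi(a)-\phi(a))^2\le\frac{CD^{4p}}{N}+\frac{CD^4\phi(a)^2}{N^{1/p}}\le D^{C}\Big(\frac1n+\frac{\phi(a)^2}{u^2}\Big).$$
By Chebyshev's inequality, outside an event of negligible probability $D^C/u$,
$$|\hat\phi(a)-\phi(a)|\le u^{-1/2}\big(u/\sqrt n+\phi(a)\big)\quad\text{for all }a\in\mathcal A.\tag{9}$$

Work outside all the exceptional events. If $(L,T)$ is admissible, (9) gives $\hat\phi(a)/\phi(a)=1+O(u^{-1/2})$ for each of its vectors. Also $|\hat Q(a)-Q(a)|\le D^4n^{-c}$ by (8). Let $\hat T$ be the selected frequency. By (1) and (2),
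$$|\tilde\pi_0-\pi_0|\le\bar\pi A\hat T^{-\beta}+O(Du^{-1/2}),\tag{10}$$
and the last term is negligible.

**Step 3: the selected frequency.** Suppose that $b=(b_j)_{|j|\le L}$ has $b_0=1$ and $Q(b)\le s^2$. The definition of $b^L$ and the rounding give
$$Q(\bar b^L)^{1/2}\le s+\|b\|/\sqrt D+\ell/D .$$
Suppose also that $T$ and $\|b\|$ are bounded by powers of $\log n$. For large $n$, every vector $a$ of the pair $(L,T)$ then has $Q(a)^{1/2}\le Ts+2$. By (9), the pair is admissible as soon as
$$\kappa^\ell e^{-(Ts+2)^2/2}\ge2u/\sqrt n .\tag{11}$$

For fixed $L$ and $s>\sigma_L$, (11) holds for large $n$ with $T$ as in (4). Insert $\hat T\ge T$ in (10), and let $\eta\to0$, $s\downarrow\sigma_L$ and $L\to\infty$. This proves the first assertion, and the second when $\gamma<1$.

For $\gamma\ge1$, take $L=\lfloor c_*\log n\rfloor$ and the filters $b_j=p_j\cos(j\omega_*)$ from Cases 1 and 2 of Section 4.1. Their entries are bounded, and they allow $s^2=CL^{1-\gamma}$ and $s^2=C/\log L$, respectively. With $T=\lfloor\sqrt{\log n}/(2s)\rfloor$, the left side of (11) is at least $n^{-1/32-1/8-o(1)}$. So (11) holds, and (10) gives the rates of Theorem 3.1. ∎
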